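\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[a4paper,text={16cm,23.5cm},centering]{geometry}
\usepackage[compact,small]{titlesec}

\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cd}{\longrightarrow_{\mathrm{d}}}
\newcommand{\cp}{\longrightarrow_{\mathrm{P}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Exact moment conditions and all limit laws for the Wasserstein and Zolotarev distances to the exponential class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein and Zolotarev distances from a sample to the fitted exponential distribution measure how far a series of arrivals is from a Poisson process. Ba\'{\i}llo, C\'arcamo and Getman found the limit distributions of these statistics under Lorentz integrability conditions. We describe the estimation error for every positive random variable at finite distance from the model. A limit theorem at the rate $\sqrt n$ holds if and only if the second moment (Wasserstein) or the fourth moment (Zolotarev) is finite. Otherwise, we obtain the exact order of the error, with no regularity assumption on the tail, and we identify all its possible nondegenerate limit laws. These are stable laws and, for the Wasserstein distance, two-piece stable laws. The results hold for a wide class of scale models and lead to a subsampling procedure that adapts to the unknown rate. The $\sqrt n$ theorem is also extended to general fitted models and to strongly mixing data.
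\end{abstract}

\noindent\textit{MSC:} {\small Primary 62E20; secondary 60F05, 62G20, 62G32.}

\section{Introduction and motivation}

The times between photons coming from a steady X-ray source are close to exponential, whereas those of a flaring star need not be. Ba\'{\i}llo, C\'arcamo and Getman \cite{BCG} built a classification method on this contrast. They attach to each source the number $d(F_n,G_{\hat\mu})$, where $F_n$ is the empirical distribution of $n$ interarrival times and $G_{\hat\mu}$ is the exponential distribution with the same mean. Here $d$ is the Wasserstein distance $\omega$, the Zolotarev distance $\zeta_2$, or one of their scale-free versions $\bar\omega$ and $\bar\zeta_2$.

Let the observations be independent copies of a positive variable $X$ with distribution function $F$ and mean $\mu$. The main limit theorem of that work \cite[Theorem 3]{BCG} says that
\[
\delta_n(d,F):=\sqrt n\,\big(d(F_n,G_{\hat\mu})-d(F,G_\mu)\big)
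\]
converges in distribution provided that
\begin{equation}\label{Lorentz}
\int_0^\infty t^{r-1}\sqrt{\Prob(X>t)}\dif t<\infty,
\end{equation}
where $r=1$ for $\omega,\bar\omega$ and $r=2$ for $\zeta_2,\bar\zeta_2$. The proof goes through the weak convergence in $L^1$ of the empirical process or of its integral. Condition (\ref{Lorentz}) is necessary for that convergence (see \cite{BGM} for $r=1$, and \cite{BCN}, \cite{Carcamo} for $r=2$), so the method can go no further. However, these metrics were chosen for their sensitivity to extreme values, and heavy tails arise naturally: an exponential variable with a gamma distributed rate has a power tail.

The related results we know of do not settle what happens when (\ref{Lorentz}) fails. In \cite{BGM}, heavy tails are treated for the distance $\omega(F_n,F)$ to the true law. For a fixed reference law $G$, del Barrio, Gonz\'alez-Sanz, Loubes and Rodr\'{\i}guez-V\'{\i}tores \cite[Theorem 2.1]{BGLR} prove a limit theorem under finite variances, with $\omega(F_n,G)$ centered at its expectation. To center at $\omega(F,G)$, as inference requires, they again impose the Lorentz condition on the sampled law \cite[Theorem 2.2]{BGLR}. Other work uses regularity of the quantile function \cite{BF}, or convergence of the empirical process, for general parametric models \cite{BC} and for dependent data \cite{DM}.

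We show that a condition of Lorentz type is needed only for the model, where it is harmless, and not for the data. As a consequence, $\delta_n(d,F)$ converges if and only if $\E X^{2r}<\infty$ (Theorem \ref{ThRoot}). If this moment is infinite, the estimation error is asymptotically an explicit piecewise linear function of the error of the $r$-th sample moment (Theorem \ref{ThHeavy}). This gives its exact order and all its nondegenerate limit laws.

Section \ref{SecResults} fixes the notation and presents the results. Section \ref{SecExamples} contains examples and Section \ref{SecConclusions} some closing remarks. The proofs are deferred to the Appendix.

\section{Estimating the discrepancy from a scale model}\label{SecResults}

\subsection{The metrics and the model}

Fix $r\in\{1,2\}$. We write $\Lc^q$ for the class of variables $X$ with $\Prob(X>0)=1$ and $\E X^q<\infty$, and $\|\cdot\|_1$ for the norm of $L^1=L^1(0,\infty)$. Unless otherwise stated, $X_1,X_2,\dots$ are independent copies of $X$, and $\hat\mu$ is the mean of the first $n$ of them.

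Let $Y$ be a positive variable with mean 1 and density $f_Y$, and let $G_m$ be the distribution function of $mY$, $m>0$. For $t\ge0$, put
\[
k_t(x):=\ind_{\{x>t\}}\quad\text{if } r=1,\qquad k_t(x):=(x-t)_+\quad\text{if } r=2,
\]
so that $\int_0^\infty k_t(x)\dif t=x^r/r$. Define
\[
U(t):=\E k_t(X),\qquad U_n(t):=\frac1n\sum_{i=1}^nk_t(X_i),\qquad V_m(t):=\E k_t(mY).
\]
By the integral representations of the metrics (see \cite[Section 3.1]{BCG}), the four distances and their estimators are
\[
D:=d(F,G_\mu)=\mu^{-j}\|U-V_\mu\|_1,\qquad D_n:=d(F_n,G_{\hat\mu})=\hat\mu^{-j}\|U_n-V_{\hat\mu}\|_1,
\]
where $(r,j)=(1,0),(1,1),(2,0),(2,2)$ for $d=\omega,\bar\omega,\zeta_2,\bar\zeta_2$, respectively.

We assume throughout that the model satisfies
\begin{equation}\label{M}
\int_0^\infty V_1(t)^{1/(r+1)}\dif t<\infty. \tag{M}
\end{equation}
Since $V_m(t)=m^{r-1}V_1(t/m)$, the same then holds for each $V_m$. Condition (\ref{M}) is true whenever $Y\in\Lc^q$ for some $q>2r$. Thus it covers the exponential class, and the gamma, Weibull and lognormal families of any fixed shape. It implies that $V_m\in L^1$, so $D$ is finite exactly when $X\in\Lc^r$.

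Finally, we set
\[
g:=U-V_\mu,\qquad \Delta:=\|g\|_1,\qquad I:=\{t\ge0:g(t)=0\},
\]
and we denote by $v$ the derivative of $V_m$ in $m$ at $m=\mu$:
\[
v(t):=t f_Y(t/\mu)/\mu^2\quad\text{if } r=1,\qquad v(t):=\E\big(Y\ind_{\{\mu Y>t\}}\big)\quad\text{if } r=2.
\]
For the exponential class these functions are $te^{-t/\mu}/\mu^2$ and $(1+t/\mu)e^{-t/\mu}$.

\subsection{Large sample behaviour}

The idea behind the results is short. From $|a-b|=a+b-2\min(a,b)$ we get, for every $m>0$,
\begin{equation}\label{overlap}
\|U_n-V_m\|_1=\frac1{rn}\sum_{i=1}^nX_i^r+\|V_m\|_1-2\int_0^\infty\min(U_n,V_m).
\end{equation}
This is the identity behind Scheff\'e's lemma, and a version of it is used in \cite[Section 4]{BCG} to compute $\zeta_2$. Our point is that the last integral sees the fluctuation $U_n-U$ only through the weight $\min(1,V_m/U)$, which is small wherever the tail of the data is much heavier than that of the model. The effect of a heavy tail is therefore confined to sample moments.

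Let $\G_nf:=n^{-1/2}\sum_{i=1}^n(f(X_i)-\E f(X))$. Let $\G$ be the centered Gaussian process on $L^2(F)$ with $\Cov(\G f,\G f')=\Cov(f(X),f'(X))$. Writing $\iota(x):=x$, we define
\begin{equation}\label{hphi}
h_t:=k_t-v(t)\,\iota,\qquad \varphi(x):=\int_0^\infty\sgn(g(t))\,h_t(x)\dif t,
\end{equation}
with $\sgn(0)=0$. We always use a measurable version of $t\mapsto\G h_t$.

\begin{theorem}\label{ThRoot}
Let $X\in\Lc^r$ and let $d$ be any of the four distances. Then (a), (b) and (c) below are equivalent.
\begin{enumerate}
\item[(a)] $X\in\Lc^{2r}$.
\item[(b)] Some subsequence of $\delta_n(d,F)$ is bounded in probability.
\item[(c)] $\delta_n(d,F)$ converges in distribution.
\end{enumerate}
When they hold, the limit is
\begin{equation}\label{limit}
\delta_\infty(d,F):=\frac1{\mu^j}\left[\G\Big(\varphi-\frac{j\Delta}{\mu}\,\iota\Big)+\int_I|\G h_t|\dif t\right].
\end{equation}
In particular, it is centered normal if $I$ is a Lebesgue null set.
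\end{theorem}

Under (\ref{Lorentz}), $\G$ can be moved inside the integral defining $\varphi$, and (\ref{limit}) becomes the limit in \cite{BCG}. Formula (\ref{limit}) remains meaningful when the paths of $t\mapsto\G h_t$ are not integrable on $(0,\infty)$.

Theorem \ref{ThRoot} also removes a hypothesis from \cite[Theorem 1]{BCG}. That result states that, if $X\in\Lc^{4/3}$ and $r=1$, the process $\sqrt n\,[\hat\mu^{-j}(U_n-V_{\hat\mu})-\mu^{-j}g]$ converges in $L^1$ to its Gaussian limit if and only if (\ref{Lorentz}) holds. The norm of this process dominates $|\delta_n(d,F)|$. Its convergence thus forces $X\in\Lc^2$, and the assumption $X\in\Lc^{4/3}$ is superfluous.

To treat the remaining distributions, let
\[
e_n:=\frac1n\sum_{i=1}^nX_i^r-\E X^r,\qquad s_n:=\E|e_n|.
\]
Let $\kappa(x):=c_+x$ for $x\ge0$ and $\kappa(x):=c_-x$ for $x<0$, where $c_+=c_-:=1/(2\mu^j)$ if $r=2$, and
\[
c_+:=\frac1{\mu^j}\left(2\int_{\{g\le0\}}v-\frac{j\Delta}\mu\right),\qquad
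c_-:=\frac1{\mu^j}\left(2\int_{\{g<0\}}v-\frac{j\Delta}\mu\right)\qquad\text{if } r=1.
\]

\begin{theorem}\label{ThHeavy}
Let $X\in\Lc^r\setminus\Lc^{2r}$. Then $c_+\ge c_->0$, $\sqrt n\,s_n\to\infty$, and
\begin{equation}\label{reduction}
D_n-D=\kappa(e_n)+o_\Prob(s_n).
\end{equation}
Moreover, for any constants $a_n>0$, the following hold along the full sequence or any subsequence.
\begin{enumerate}
\item[(a)] $D_n-D=O_\Prob(a_n)$ if and only if $s_n=O(a_n)$.
\item[(b)] $(D_n-D)/a_n\cd L$ if and only if $e_n/a_n\cd\kappa^{-1}(L)$.
\end{enumerate}
\end{theorem}

Thus $s_n$ is the exact order of the error, however irregular the tail of $X$ may be. Part (b) reduces the search for limit laws to the classical theory of sums.

\begin{corollary}\label{CorStable}
Let $X\in\Lc^r\setminus\Lc^{2r}$. There exist $a_n>0$ such that $(D_n-D)/a_n$ has a nondegenerate limit law if and only if $X^r$ is in the domain of attraction of a stable law of index $\alpha\in(1,2]$. The limit is then $\kappa(S_\alpha)$, where $S_\alpha$ is the stable limit of $e_n/a_n$. It is itself stable if and only if $r=2$ or $\int_Iv=0$.
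\end{corollary}

In practice, neither $a_n$ nor $I$ is known. Both can be bypassed by self-normalized subsampling, a device due to Politis and Romano \cite{PR} and, for heavy-tailed means, to Romano and Wolf \cite{RW}. Put
\[
\hat\sigma_n^2:=\frac1n\sum_{i=1}^nX_i^{2r},\qquad T_n:=\frac{\sqrt n\,(D_n-D)}{\hat\sigma_n}.
\]
Take $\lfloor n/b\rfloor$ disjoint blocks of $b$ observations. Let $D_{b,l}$ and $\hat\sigma_{b,l}$ be the statistics computed on block $l$, and let $H_n$ be the empirical distribution function of the numbers $\sqrt b\,(D_{b,l}-D_n)/\hat\sigma_{b,l}$.

\begin{corollary}\label{CorSub}
Suppose that $X\in\Lc^{2r}$, or that $X^r$ is in the domain of attraction of a stable law of index $\alpha\in(1,2]$. Then $T_n$ has a limit distribution function $H$. If $b\to\infty$ and $b/n\to0$, then $H_n(x)\cp H(x)$ at each continuity point $x$ of $H$.
\end{corollary}

The quantiles of $H_n$ therefore give asymptotic confidence intervals for $D$, provided $H$ is continuous at the quantiles used.

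\subsection{Other models and dependent observations}

The sufficiency part of Theorem \ref{ThRoot} depends neither on the scale structure nor on the estimator.

\begin{theorem}\label{ThGeneral}
Let $X\in\Lc^{2r}$, and let $V\in L^1$ be nonnegative with
\begin{equation}\label{J}
J:=\int_0^\infty\min(U,V)^{1/(r+1)}<\infty.
\end{equation}
Let $\widehat V_n$ be random elements of $L^1$ such that, for some $p\ge0$, $v_i\in L^1$ and $\ell_i\in L^2(F)$,
\begin{equation}\label{linear}
\Big\|\sqrt n\,(\widehat V_n-V)-\sum_{i=1}^pv_i\,\G_n\ell_i\Big\|_1\cp0.
\end{equation}
Put $g=U-V$, $I=\{g=0\}$ and $h_t=k_t-\sum_iv_i(t)\ell_i$, and define $\varphi$ as in (\ref{hphi}). Then
\[
\sqrt n\,\big(\|U_n-\widehat V_n\|_1-\|g\|_1\big)\cd\G\varphi+\int_I|\G h_t|\dif t.
\]
\end{theorem}

For $r=1$, $p=0$ and $V=1-G$, this is a limit theorem for $\sqrt n\,(\omega(F_n,G)-\omega(F,G))$. It applies as soon as $F$ has finite variance and \emph{either} law satisfies the Lorentz condition. For laws on the half-line, this extends the case of the $L^1$ cost in \cite[Theorem 2.2]{BGLR}, as far as convergence in distribution is concerned.

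Flares also make successive interarrival times dependent. For a strictly stationary sequence $(X_i)_{i\in\mathbb Z}$ with marginal $F$, put $\eta_0:=1$ and, for $i\ge1$,
\[
\eta_i:=\sup\{|\Prob(A\cap B)-\Prob(A)\Prob(B)|:A\in\sigma(X_l,l\le0),\ B\in\sigma(X_l,l\ge i)\}.
\]
These are the strong mixing coefficients. Let $Q(u):=F^{-1}(1-u)$.

\begin{theorem}\label{ThMixing}
Let the model be exponential. Suppose that $\eta_i=O(i^{-\gamma})$ for some $\gamma>1$, and that
\begin{equation}\label{DMR}
\sum_{i\ge0}\int_0^{\eta_i}Q(u)^{2r}\dif u<\infty.
\end{equation}
Then $\delta_n(d,F)$ converges in distribution to (\ref{limit}), where $\G$ is now the centered Gaussian process with $\Cov(\G f,\G f')=\sum_{i\in\mathbb Z}\Cov(f(X_0),f'(X_i))$.
\end{theorem}

Condition (\ref{DMR}) is the one that Doukhan, Massart and Rio \cite{DMR} require for the central limit theorem for the single statistic $e_n$. For independent data it is $X\in\Lc^{2r}$. By contrast, the condition of \cite{DM} for the empirical process in $L^1$, stated with weaker dependence coefficients, reduces for independent data to (\ref{Lorentz}) with $r=1$.

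\section{Examples}\label{SecExamples}

Except in the last example, the model is exponential.

\medskip\noindent\textit{Power tails.} Let $\Prob(X>t)\sim ct^{-q}$ with $q>r$, as happens for a gamma mixture of exponential rates. The error $D_n-D$ has a limit law at the scale $n^{-1/2}$ if $q>2r$, at the scale $\sqrt{(\log n)/n}$ if $q=2r$, and at the scale $n^{r/q-1}$ if $q<2r$. For $q=3$, say, the error is $O_\Prob(n^{-1/2})$ for $\bar\omega$, but has exact order $n^{-1/3}$ for $\bar\zeta_2$. If $\Prob(X>t)\sim ct^{-2r}(\log t)^{-\beta}$, then $\delta_n(d,F)$ converges exactly for $\beta>1$, while (\ref{Lorentz}) requires $\beta>2$.

\medskip\noindent\textit{A limit that is not stable.} Let $r=1$ and $1<q\le2$. Take $U(t)=e^{-t}$ for $t\le1$ and
\[
U(t)=e^{-1}\Big(1+\frac{t-1}{q-1}\Big)^{-q},\qquad t>1.
\]
Then $\mu=1$, and $I$ consists of $[0,1]$ and one more point. Hence $c_+-c_-=2\int_0^1te^{-t}\dif t=2-4/e$. The limit is a $q$-stable law whose two sides are scaled differently.

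\medskip\noindent\textit{Necessity uses the positivity of $X$.} Let $r=1$ and $U(t)=\varepsilon\min(1,t^{-3/2})$, so that $X$ has an atom at zero, mean $3\varepsilon$ and infinite variance. For small $\varepsilon$ and all $m\le2\mu$ we have $\min(U,V_m)=\min(\varepsilon,V_m)$, whose integral is proportional to $m$. By (\ref{overlap}), $\bar\omega(F_n,G_{\hat\mu})=2-2\hat\mu^{-1}\int\min(U_n,V_{\hat\mu})$. Lemma \ref{LemWeight} below does not use positivity, and it gives $\delta_n(\bar\omega,F)=O_\Prob(1)$. So the normalization can cancel a heavy tail. The inequality $c_->0$ says that this never happens when $X>0$.

\medskip\noindent\textit{The condition on the model.} For $r=1$, (\ref{M}) cannot be weakened among models of finite variance. Suppose that $Y\in\Lc^2$ violates it, and take $F=G_1$. Then $\delta_n(\omega,F)\ge\sqrt n\,\|F_n-F\|_1-\sqrt n\,|\hat\mu-1|$, which is not bounded in probability by \cite[Theorem 2.1]{BGM}.

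\section{Conclusions}\label{SecConclusions}

For independent data, the size and the limit law of the estimation error are governed by the moment of order $2r$. If it is finite, the limit found in \cite{BCG} persists, even when the underlying process does not converge. If it is infinite, the error behaves like that of a sample moment, up to a change of slope at zero. The Zolotarev distance thus needs exactly two more moments than the Wasserstein distance for its plug-in estimator to attain the rate $\sqrt n$. For dependent data we have given sufficient conditions only, and we do not claim that (\ref{M}) is optimal for $r=2$.

\section*{Appendix}

We first bound the overlap integral in (\ref{overlap}). This bound lets us linearize the distance without convergence of the process in $L^1$, which yields the $\sqrt n$ limits. We then combine it with a truncation to handle heavy tails.

Given a measurable $V\ge0$, define the weight $w:=\min(1,V/U)$, with $w=1$ where $U=0$. Note that $wU=\min(U,V)$, and that $wU^\vartheta\le\min(U,V)^\vartheta$ for $0<\vartheta\le1$.

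\begin{lemma}\label{LemWeight}
Let $X\in\Lc^r$, and let $J$ be as in (\ref{J}).
\begin{enumerate}
\item[(a)] If $a\ge0$ and $0\le c\le V(t)$, then $|\min(a,c)-\min(U(t),c)|\le w(t)\,|a-U(t)|$.
\item[(b)] For every event $B$,
\[
\int_0^\infty w(t)\big(\E k_t(X)^2\ind_B\big)^{1/2}\dif t\le
\begin{cases}J,&r=1,\\ J^{3/4}\,(\E X^4\ind_B)^{1/4},&r=2.\end{cases}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is clear if $w(t)=1$. Otherwise $U(t)>c$, and the left side equals
\[
(c-a)_+\le\Big(c-\frac{ca}{U(t)}\Big)_+=\frac c{U(t)}\,(U(t)-a)_+\le w(t)\,|a-U(t)|.
\]
In (b) with $r=1$, the integrand is at most $wU^{1/2}\le\min(U,V)^{1/2}$. For $r=2$, the Cauchy--Schwarz inequality gives $\E k_t(X)^2\ind_B\le U(t)^{1/2}(\E k_t(X)^3\ind_B)^{1/2}$. So the integrand is at most $\min(U,V)^{1/4}(\E k_t(X)^3\ind_B)^{1/4}$. Now use H\"older's inequality with exponents $4/3$ and $4$, and $\int_0^\infty k_t(x)^3\dif t=x^4/4$.
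\end{proof}

We state the next lemma for stationary sequences with marginal $F$, so that it serves for Theorems \ref{ThRoot}, \ref{ThGeneral} and \ref{ThMixing}. It uses the seminorm $\|f\|_*:=\sup_n(\E(\G_nf)^2)^{1/2}$.

\begin{lemma}\label{LemLinear}
Let $X\in\Lc^r$, let $V\in L^1$ be nonnegative, assume (\ref{linear}), and use the notation of Theorem \ref{ThGeneral}. Let $\mathcal H$ be the linear span of the $\ell_i$ and of the Borel functions $f$ with $\sup_{x>0}|f(x)|/(1+x^r)<\infty$. Let $\G$ be a linear centered Gaussian process on $\mathcal H$. Suppose that
\begin{enumerate}
\item[(i)] $\|f\|_*<\infty$ and $\G_nf\cd\G f$ for all $f\in\mathcal H$;
\item[(ii)] $t\mapsto k_t$ is bounded and right-continuous for $\|\cdot\|_*$;
\item[(iii)] $\int_0^\infty w(t)\|k_t\|_*\dif t<\infty$.
\end{enumerate}
Then, for every $f\in\mathcal H$,
\[
\sqrt n\,\big(\|U_n-\widehat V_n\|_1-\|g\|_1\big)+\G_nf\cd\G(\varphi+f)+\int_I|\G h_t|\dif t,
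\]
and the last integral is finite almost surely.
\end{lemma}

\begin{proof}
For $a\ne0$, let
\[
\theta(a,z):=|a+z|-|a|-z\sgn(a)=2\big(-z\sgn(a)-|a|\big)_+.
\]
This function is 2-Lipschitz in $z$, and $0\le\theta(a,z)\le\min\{2|z|,z^2/(2|a|)\}$. We have $\varphi\in\mathcal H$. Since $\E\int|h_t(X)|\dif t<\infty$, Fubini's theorem gives $\G_n\varphi=\int\sgn(g(t))\,\G_nh_t\dif t$. Hence, by (\ref{linear}),
\begin{align}
\sqrt n\,\big(\|U_n-\widehat V_n\|_1-\|g\|_1\big)
&=\int_0^\infty\big(|\sqrt n\,g(t)+\G_nh_t|-\sqrt n\,|g(t)|\big)\dif t+o_\Prob(1)\notag\\
&=\G_n\varphi+\int_I|\G_nh_t|\dif t+R_n+o_\Prob(1),\label{expansion}
\end{align}
where $R_n:=\int_{I^c}\theta(\sqrt n\,g(t),\G_nh_t)\dif t$.

We claim that $\E R_n\to0$. For fixed $t\notin I$, the expectation of the integrand is at most $\|h_t\|_*^2/(2\sqrt n\,|g(t)|)$, which tends to zero. To dominate it, observe that
\[
\theta(\sqrt n\,g(t),\G_nk_t)\le2w(t)\,|\G_nk_t|.
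\]
If $g(t)<0$, this holds because $w(t)=1$. If $g(t)>0$, the left side is
\[
2\sqrt n\,(V-U_n)_+(t)=2\sqrt n\,\big(\min(U,V)-\min(U_n,V)\big)(t),
\]
and Lemma \ref{LemWeight} (a) applies. The Lipschitz property then gives
\[
\E\,\theta(\sqrt n\,g(t),\G_nh_t)\le2w(t)\|k_t\|_*+2\sum_i|v_i(t)|\,\|\ell_i\|_*.
\]
The right side is integrable by (iii), and the claim follows by dominated convergence.

It remains to pass to the limit in the first two terms of (\ref{expansion}). As $w=1$ on $I$, we have $\int_I\|k_t\|_*\dif t<\infty$. Given $\varepsilon>0$, there is a measurable map $t\mapsto h^\varepsilon_t\in\mathcal H$, with finitely many values and vanishing for large $t$, such that
\[
\int_I\|h_t-h_t^\varepsilon\|_*\dif t<\varepsilon.
\]
Indeed, first discard the range $t>T$ for a large $T$. On $[0,T]$, replace $k_t$ by $k_{\lceil lt\rceil/l}$ with $l$ large, using (ii) and bounded convergence, and approximate each $v_i$ in $L^1$ by a simple function. By (i) and the Cram\'er--Wold device,
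\[
\G_n(\varphi+f)+\int_I|\G_nh_t^\varepsilon|\dif t\cd\G(\varphi+f)+\int_I|\G h_t^\varepsilon|\dif t.
\]
For $u\in\mathcal H$ we have $\E|\G_nu|\le\|u\|_*$, and so $\E|\G u|\le\|u\|_*$ by Fatou's lemma. Replacing $h_t^\varepsilon$ by $h_t$ therefore changes each side by less than $\varepsilon$ in mean, uniformly in $n$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\noindent\textit{Proof of Theorem \ref{ThGeneral}.} For independent observations, $\|f\|_*^2=\Var f(X)$. Condition (i) of Lemma \ref{LemLinear} is the central limit theorem, (ii) follows by dominated convergence, and (iii) follows from Lemma \ref{LemWeight} (b). \hfill$\Box$

\medskip

We return to the scale model. For $t>0$, the function $m\mapsto V_m(t)$ is locally absolutely continuous, with derivative $(m/\mu)^{r-2}v(t\mu/m)$. Since $v\in L^1$ and dilations act continuously on $L^1$, integration in $m$ gives
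\begin{equation}\label{diff}
\|V_{\mu+z}-V_\mu-zv\|_1=o(|z|),\qquad z\to0.
\end{equation}

The next lemma shows that, for heavy tails, the overlap integral fluctuates less than the sample moment. The truncation level in its proof is Klass's $K$-function, and the comparison of that function with $ns_n$ is due to him \cite{Klass}. We include the short argument that we need.

\begin{lemma}\label{LemHeavy}
Let $X\in\Lc^r\setminus\Lc^{2r}$, and let $w$ be the weight associated with $V=V_{2\mu}$. Then
\begin{enumerate}
\item[(a)] $\sqrt n\,s_n\to\infty$;
\item[(b)] no subsequence of $e_n/s_n$ tends to zero in probability;
\item[(c)] $\E\int_0^\infty w\,|U_n-U|=o(s_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi:=X^r-\E X^r$. The function $K\mapsto\E\min(\xi^2/K^2,|\xi|/K)$ decreases continuously from $\infty$ to $0$. Let $K_n$ be the point where it equals $1/n$, so that $K_n\to\infty$. Put $\tau_n:=K_n/n$ and $B:=\{|\xi|\le K_n\}$. Then
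\begin{equation}\label{Klass}
\frac n{K_n^2}\,\E\xi^2\ind_B+\frac n{K_n}\,\E|\xi|\ind_{B^c}=1.
\end{equation}
In particular,
\begin{equation}\label{trunc}
\E\xi^2\ind_B\le n\tau_n^2,\qquad\E|\xi|\ind_{B^c}\le\tau_n,\qquad\Prob(B^c)\le1/n.
\end{equation}
By monotone convergence, $n\tau_n^2=\E\min(\xi^2,K_n|\xi|)\to\infty$. Splitting $\xi=\xi\ind_B+\xi\ind_{B^c}$ and centering each part, we get
\[
s_n\le(\E\xi^2\ind_B/n)^{1/2}+2\,\E|\xi|\ind_{B^c}\le3\tau_n.
\]
From now on, $n$ is so large that $K_n\ge\E X^r$. On $B^c$ we then have $\xi>0$ and $X^r\le2\xi$.

Suppose that $e_n/\tau_n\cp0$ along a subsequence. This ratio is the sum of $n$ independent copies of $\xi/K_n$. By the degenerate convergence criterion for null arrays \cite[Theorem 5.15]{Kallenberg}, the sums of the truncated means and variances tend to zero along the subsequence:
\[
\frac n{K_n}\,\E\xi\ind_B\to0,\qquad\frac n{K_n^2}\Var(\xi\ind_B)\to0.
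\]
Together, these limits show that the first term of (\ref{Klass}) tends to zero. So does the second, because $\E|\xi|\ind_{B^c}=-\E\xi\ind_B$. This is a contradiction. By Markov's inequality, it follows that $\liminf s_n/\tau_n>0$. Thus $s_n$ and $\tau_n$ have the same order, and (a) and (b) hold.

We turn to (c), noting that $J<\infty$ by (\ref{M}). If $r=1$, the expectation is at most $J/\sqrt n$ by Lemma \ref{LemWeight} (b), and (a) applies. If $r=2$, the same splitting as before gives
\[
\E|U_n(t)-U(t)|\le n^{-1/2}\big(\E k_t(X)^2\ind_B\big)^{1/2}+2\,\E k_t(X)\ind_{B^c}.
\]
By (\ref{trunc}), $\E X^4\ind_B\le2(\E X^2)^2+2n\tau_n^2=O(n\tau_n^2)$. By Lemma \ref{LemWeight} (b), the integral of the first term against $w$ is therefore $O(n^{-1/4}\tau_n^{1/2})$. For the second term, let
\[
\varepsilon_n:=\E X\ind_{B^c}\le\big(\Prob(B^c)\,\E X^2\ind_{B^c}\big)^{1/2}\le(2\tau_n/n)^{1/2}.
\]
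Then $w\,\E k_t(X)\ind_{B^c}\le\min(wU,\varepsilon_n)\le(wU)^{1/3}\varepsilon_n^{2/3}$, whose integral is $J\varepsilon_n^{2/3}$. Altogether,
\[
\frac1{\tau_n}\,\E\int_0^\infty w\,|U_n-U|=O\big((n\tau_n^2)^{-1/4}+(n\tau_n^2)^{-1/3}\big)\to0.\qedhere
\]
\end{proof}

The last lemma ensures that estimating the scale and normalizing do not cancel the sample moment.

\begin{lemma}\label{LemPositive}
If $r=1$, $X\in\Lc^1$ and $\Delta>0$, then $2\int_{\{g<0\}}v>\Delta/\mu$.
\end{lemma}

\begin{proof}
Let $W:=\mu Y$. Its survival function $V_\mu$ is continuous, so $V_\mu(W)$ is uniform on $(0,1)$. Let $\Lambda$ be the Lebesgue measure of the random set
\[
A:=\{t>0:U(t)<V_\mu(W)<V_\mu(t)\}.
\]
Since $\int g=0$, Fubini's theorem gives $\E\Lambda=\int(V_\mu-U)_+=\Delta/2$.

If $t\in A$, then $t<W$ and $U(W)\le U(t)<V_\mu(W)$. Hence $\Lambda\le W\ind_{\{g(W)<0\}}$. In particular, the event $\{g(W)<0\}$ has positive probability. Since $X>0$, we have $U(0+)=1>V_\mu(W)$ almost surely, so $A$ misses a neighbourhood of the origin. The inequality is therefore strict almost surely on that event, and
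\[
\Delta/2<\E W\ind_{\{g(W)<0\}}=\mu\int_{\{g<0\}}v.\qedhere
\]
\end{proof}

\noindent\textit{Proof of Theorem \ref{ThHeavy}.} If $r=1$, condition (\ref{M}) and the monotonicity of $V_1$ show that $t\sqrt{V_1(t)}$ is bounded. Hence $\int tV_1(t)\dif t<\infty$, that is, $Y\in\Lc^2$. As $X\notin\Lc^2$, we have $\Delta>0$, and Lemma \ref{LemPositive} gives $c_+\ge c_->0$. For $r=2$ this is trivial. Thus $\kappa$ is a positively homogeneous homeomorphism of the real line. That $\sqrt n\,s_n\to\infty$ is Lemma \ref{LemHeavy} (a).

Let $\Delta_n:=\|U_n-V_{\hat\mu}\|_1$. With probability tending to one, $\hat\mu\le2\mu$, and then $V_{\hat\mu}\le V_{2\mu}$. On this event, subtract from (\ref{overlap}) the same identity for $U$, both at $m=\hat\mu$, and apply Lemma \ref{LemWeight} (a):
\[
\big|\Delta_n-\|U-V_{\hat\mu}\|_1-e_n/r\big|\le2\int_0^\infty w\,|U_n-U|.
\]
By Lemma \ref{LemHeavy} (c), we obtain
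\begin{equation}\label{step}
\Delta_n=\|U-V_{\hat\mu}\|_1+e_n/r+o_\Prob(s_n).
\end{equation}
Note also that $e_n=O_\Prob(s_n)$.

If $r=2$, then $\hat\mu-\mu=O_\Prob(n^{-1/2})=o_\Prob(s_n)$. By (\ref{diff}) and (\ref{step}), $\Delta_n=\Delta+e_n/2+o_\Prob(s_n)$. Multiplying by $\hat\mu^{-j}=\mu^{-j}+o_\Prob(s_n)$ gives (\ref{reduction}).

If $r=1$, then $\hat\mu-\mu=e_n$ and $\int v=1$. By (\ref{diff}) and dominated convergence, as $z\to0$,
\[
z+\|U-V_{\mu+z}\|_1-\Delta=z-z\int\sgn(g)\,v+|z|\int_Iv+o(|z|).
\]
(This uses the directional derivative of the $L^1$ norm, as in \cite[Lemma 4]{Carcamo}.) The main term equals $2z\int_{\{g\le0\}}v$ for $z\ge0$, and $2z\int_{\{g<0\}}v$ for $z<0$. Taking $z=e_n$ and using (\ref{step}) proves (\ref{reduction}) for $j=0$. For $j=1$, use in addition $D_n-D=(\Delta_n-\Delta-e_n\Delta/\mu)/\hat\mu$.

In (a), sufficiency follows from (\ref{reduction}). Conversely, suppose that $D_n-D=O_\Prob(a_n)$ while $s_n/a_n\to\infty$ along a subsequence. Then (\ref{reduction}) gives $\kappa(e_n/s_n)\cp0$ along it, contradicting Lemma \ref{LemHeavy} (b).

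Either convergence in (b) implies $s_n=O(a_n)$, the first by (a) and the second by Lemma \ref{LemHeavy} (b). In both cases $(D_n-D)/a_n=\kappa(e_n/a_n)+o_\Prob(1)$, and the continuous mapping theorem finishes the proof. \hfill$\Box$

\medskip

\noindent\textit{Proof of Theorem \ref{ThRoot}.} Clearly (c) implies (b). If (a) fails, then $\sqrt n\,s_n\to\infty$, so (b) fails by Theorem \ref{ThHeavy} (a).

Assume (a). Then $\G_n\iota=\sqrt n\,(\hat\mu-\mu)=O_\Prob(1)$. By (\ref{diff}), condition (\ref{linear}) holds with $V=V_\mu$, $\widehat V_n=V_{\hat\mu}$, $p=1$, $v_1=v$ and $\ell_1=\iota$. Condition (\ref{J}) follows from (\ref{M}). So Lemma \ref{LemLinear} applies, as in the proof of Theorem \ref{ThGeneral}. Expanding $\hat\mu^{-j}$ around $\mu$, we find
\[
\delta_n(d,F)=\mu^{-j}\Big[\sqrt n\,(\Delta_n-\Delta)-\frac{j\Delta}\mu\,\G_n\iota\Big]+o_\Prob(1).
\]
The lemma with $f=-j\Delta\iota/\mu$ gives (c) and (\ref{limit}). \hfill$\Box$

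\medskip

\noindent\textit{Proof of Corollary \ref{CorStable}.} If $(D_n-D)/a_n$ has a nondegenerate limit, so does $e_n/a_n$, by Theorem \ref{ThHeavy} (b). A nondegenerate limit of normalized sums of independent copies of $X^r$ is stable. Since $s_n=O(a_n)$, Fatou's lemma shows that this limit is integrable, so its index exceeds 1.

Conversely, in a domain of attraction of index $\alpha>1$ the sums may be centered at their means. Thus $e_n/a_n\cd S_\alpha$ for a sequence $a_n$ that is regularly varying with index $1/\alpha-1$ (see \cite[Section XVII.5]{Feller}), and Theorem \ref{ThHeavy} (b) applies.

If $c_+=c_-$, then $\kappa(S_\alpha)$ is stable. Otherwise its density jumps at zero, because the density of $S_\alpha$ is continuous and positive there; so it is not stable. For $r=1$ we have $c_+-c_-=2\mu^{-j}\int_Iv$. \hfill$\Box$

\medskip

\noindent\textit{Proof of Corollary \ref{CorSub}.} We first show that, for a regularly varying sequence $a_n$ of negative index,
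\begin{equation}\label{joint}
\left(\frac{D_n-D}{a_n},\frac{\hat\sigma_n}{\sqrt n\,a_n}\right)\cd(L,R),\qquad R>0\ \text{a.s.}
\end{equation}
If $X\in\Lc^{2r}$, take $a_n=n^{-1/2}$ and use Theorem \ref{ThRoot} and the law of large numbers. Otherwise, take $a_n$ as in the previous proof and put $\xi_i:=X_i^r-\E X^r$. It is classical that $\sum_{i\le n}\xi_i/(na_n)$ and $\sum_{i\le n}\xi_i^2/(na_n)^2$ converge jointly. The second limit is a positive $\alpha/2$-stable variable if $\alpha<2$, and a positive constant if $\alpha=2$ (see \cite{LMRS}, \cite{RW}). Moreover, $n\hat\sigma_n^2-\sum_{i\le n}\xi_i^2=O_\Prob(n)$, and $na_n^2\to\infty$ because $s_n=O(a_n)$. So (\ref{joint}) follows from (\ref{reduction}). Hence $T_n\cd L/R$.

The variables $\sqrt b\,(D_{b,l}-D)/\hat\sigma_{b,l}$ are independent copies of $T_b$. By Chebyshev's inequality, their empirical distribution function tends in probability to $H$ at its continuity points. Replacing $D$ by $D_n$ changes the $l$-th variable by
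\[
\frac{D-D_n}{a_n}\cdot\frac{a_n}{a_b}\cdot\frac{\sqrt b\,a_b}{\hat\sigma_{b,l}}.
\]
The law of this quantity does not depend on $l$. It tends to zero in probability by (\ref{joint}), since $a_n/a_b\to0$ by regular variation. By Markov's inequality, the proportion of blocks where its modulus exceeds a given $\varepsilon>0$ tends to zero in probability. The result follows. \hfill$\Box$

\medskip

\noindent\textit{Proof of Theorem \ref{ThMixing}.} It suffices to check (i)--(iii) of Lemma \ref{LemLinear} with $V=V_\mu$, since the rest of the proof that (a) implies (c) in Theorem \ref{ThRoot} does not use independence.

Let $N(u):=\#\{i\ge0:\eta_i>u\}$ for $0<u<1$. The hypotheses give $N(u)\le Cu^{-1/\gamma}$ and $\int_0^1N(1+Q^r)^2<\infty$. Let $Q_f$ be the nonincreasing quantile function of $|f(X)|$. Rio's inequality \cite{Rio} gives $|\Cov(f(X_0),f(X_i))|\le4\int_0^{\eta_i}Q_f^2$, so
\begin{equation}\label{Rio}
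\|f\|_*^2\le8\int_0^1NQ_f^2.
\end{equation}
By \cite[Theorem 1]{DMR}, when this integral is finite, $\G_nf$ converges in distribution to a centered normal law with variance $\sum_{i\in\mathbb Z}\Cov(f(X_0),f(X_i))$. This proves (i). As $t'\downarrow t$, the quantile function of $|k_t(X)-k_{t'}(X)|$ tends to zero pointwise. Like $Q_{k_t}$, it is bounded by $1+Q$. So (ii) follows from (\ref{Rio}) and dominated convergence.

For (iii), we show that $\|k_t\|_*\le CU(t)^\vartheta$ for some $\vartheta\in(0,1]$. If $r=1$, (\ref{Rio}) gives $\|k_t\|_*^2\le8\int_0^{U(t)}N\le CU(t)^{1-1/\gamma}$. If $r=2$, then $\psi:=Q_{k_t}=(Q-t)_+$ has integral $U(t)$. Fix $0<\lambda<1-1/\gamma$, and define $a\in(0,1)$ by $4a+\lambda(1-a)=2$. H\"older's inequality gives
\[
\int_0^1N\psi^2\le\Big(\int_0^1NQ^4\Big)^a\Big(\int_0^1N\psi^\lambda\Big)^{1-a},\qquad
\int_0^1N\psi^\lambda\le\Big(\int_0^1N^{1/(1-\lambda)}\Big)^{1-\lambda}U(t)^\lambda.
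\]
The last integral is finite because $\gamma(1-\lambda)>1$, so we can take $\vartheta=\lambda(1-a)/2$. In both cases $w(t)\|k_t\|_*\le CV_\mu(t)^\vartheta$, which is integrable since $V_\mu(t)=\mu^{r-1}e^{-t/\mu}$. \hfill$\Box$

\begin{thebibliography}{99}\small

\bibitem{BC} A. Ba\'{\i}llo and J. C\'arcamo. Bootstrap tests for almost goodness-of-fit. Preprint, 2024.

\bibitem{BCG} A. Ba\'{\i}llo, J. C\'arcamo and K. Getman. New distance measures for classifying X-ray astronomy data into stellar classes. arXiv:1603.06806.

\bibitem{BCN} A. Ba\'{\i}llo, J. C\'arcamo and S. Nieto. A test for convex dominance with respect to the exponential class based on an $L^1$ distance. \emph{IEEE Trans. Reliab.} 64 (2015), 71--82.

\bibitem{BGM} E. del Barrio, E. Gin\'e and C. Matr\'an. Central limit theorems for the Wasserstein distance between the empirical and the true distributions. \emph{Ann. Probab.} 27 (1999), 1009--1071.

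\bibitem{BGLR} E. del Barrio, A. Gonz\'alez-Sanz, J.-M. Loubes and D. Rodr\'{\i}guez-V\'{\i}tores. Distributional limit theory for optimal transport. arXiv:2505.19104.

\bibitem{BF} P. Berthet and J.-C. Fort. Weak convergence of empirical Wasserstein type distances. arXiv:1911.02389.

\bibitem{Carcamo} J. C\'arcamo. Integrated empirical processes in $L^p$ with applications to estimate probability metrics. \emph{Bernoulli} 23 (2017), 3412--3436.

\bibitem{DM} J. Dedecker and F. Merlev\`ede. Behavior of the Wasserstein distance between the empirical and the marginal distributions of stationary $\alpha$-dependent sequences. arXiv:1503.00113.

\bibitem{DMR} P. Doukhan, P. Massart and E. Rio. The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30 (1994), 63--82.

\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley, 1971.

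\bibitem{Kallenberg} O. Kallenberg. \emph{Foundations of Modern Probability}, 2nd ed. Springer, 2002.

\bibitem{Klass} M. J. Klass. Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. \emph{Ann. Probab.} 8 (1980), 350--367.

\bibitem{LMRS} B. F. Logan, C. L. Mallows, S. O. Rice and L. A. Shepp. Limit distributions of self-normalized sums. \emph{Ann. Probab.} 1 (1973), 788--809.

\bibitem{PR} D. N. Politis and J. P. Romano. Large sample confidence regions based on subsamples under minimal assumptions. \emph{Ann. Statist.} 22 (1994), 2031--2050.

\bibitem{Rio} E. Rio. Covariance inequalities for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 29 (1993), 587--597.

\bibitem{RW} J. P. Romano and M. Wolf. Subsampling inference for the mean in the heavy-tailed case. \emph{Metrika} 50 (1999), 55--69.

\end{thebibliography}

\end{document}
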